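# The possible limits of recursive kernel conditional density estimators with two stepsizes under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a lifetime, subject to independent right censoring, with a bounded continuous conditional density $f(t|x)$ given a covariate $X\in\mathbb R^d$. Slaoui and Khardani (2020) estimate $f(t|x)$ by a ratio of two recursions with stepsizes $(\beta_n)$ and $(\gamma_n)$. We ask what this ratio can converge to when the law $\mu$ of $X$ is arbitrary and $(n\beta_n)^{-1}$ and $(n\gamma_n)^{-1}$ have different limits. Suppose that the covariate kernel is nonnegative, even, positive at the origin, Lipschitz with exponential decay, and directionally differentiable. Then, for $\mu$-almost every $x$ with $f(t|x)>0$, the estimator almost surely either has no limit or converges to one of only $d+1$ explicit multiples of $f(t|x)$. It diverges wherever $\mu$ has no flat tangent measure, for instance almost everywhere on the classical Cantor designs. The proof combines a converse theorem for the recursions with a version of Marstrand's density theorem for kernels. The regularity is nearly sharp: for every $\eta<1$, some even $\eta$-Hölder kernel in the plane produces a limit outside the list.

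*Key words and phrases.* Censored data, conditional density, recursive kernel estimators, regular variation, singular design, tangent measures.

## 1. Introduction

We study recursive estimation of a conditional density from censored data when the covariate need not have a density. Let $(T_i,C_i,X_i)$, $i\ge1$, be independent copies of a triple $(T,C,X)$ in $\mathbb R\times\mathbb R\times\mathbb R^d$. One observes $X_i$, $Y_i=\min\{T_i,C_i\}$ and $\delta_i=\mathbb 1\{T_i\le C_i\}$. We write $F$ and $G$ for the distribution functions of $T$ and $C$, and $\bar G=1-G$. The law $\mu$ of $X$ is called the design. It is singular as soon as one covariate is discrete or is a function of the others.

Mokkadem et al. (2009) built kernel density estimators by stochastic approximation, and Khardani and Semmar (2014) studied a recursive conditional density estimator under censoring. Slaoui and Khardani (2020), like Slaoui (2016) in regression, gave separate stepsizes to the numerator and the denominator. Their simulations often favour an unequal pair. All these works assume that $X$ has a density.

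When the numerator and the denominator carry the same weights, consistency needs no such assumption; see Devroye (1981) and, for recursive estimators, Greblicki and Pawlak (1987). Schafgans and Zinde-Walsh (2026) give limit distributions for the Nadaraya–Watson estimator under singular and fractal designs.

Two stepsizes behave differently. Take bandwidths of order $n^{-a}$ and a smooth design of dimension $s$. Both recursions then average a quantity that grows like $n^{a(d-s)}$, but with different memories, so that the estimator converges to a multiple $\kappa(s)f(t|x)$. The formula for $\kappa(s)$ makes sense for every real $s\in[0,d]$, and one might expect fractal designs to supply the intermediate values. Our first aim is to show that, for the usual continuous nonnegative kernels and at almost every point, no design does so. The second aim is to find how much regularity of the kernel this requires.

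The question leads to geometric measure theory. Marstrand (1964) proved that if $r^{-s}\mu(B(x,r))$ has a positive finite limit on a set of positive measure, then $s$ is an integer. Preiss (1987) developed tangent measures and treated regularly varying masses of Euclidean balls, which is enough for the Gaussian kernel. Lorent (2007) treated polytope norms and small exponents, and Del Nin and Merlo (2025) treated every norm in the plane. Our problem requires more, because product kernels are in general not functions of a norm, and the estimator provides no normalization $r^s$. Theorem 3.5 below allows every dimension, a general regular kernel (functions of a norm are a special case), and an unspecified slowly varying factor.

Several of our tools are borrowed. The converse theorem for the recursions is modelled on the Mercerian theorems of Bingham et al. (1987, Chapter 5). Iterated blow-ups come from Preiss (1987), and first-moment identities on the support are used in all the works on densities just cited. The passage from a divergence-free matrix field to invariant tangent measures follows Ambrosio and Soner (1997). The counterexample uses a random embedding in the spirit of Hunt and Kaloshin (1999).

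Section 2 recalls the estimators and Section 3 states the results. Section 4 gives examples, Section 5 contains the proofs, and Section 6 concludes.

## 2. Presentation of estimates

Let $K_0$ and $K_1$ be kernels on $\mathbb R^d$ and $\mathbb R$, and let $(h_n)$ be a bandwidth sequence. Let

$$\bar G_n(y)=\prod_{Y_{(i)}\le y}\Big(\frac{n-i+1}{n-i+2}\Big)^{1-\delta_{(i)}}$$

be the modified Kaplan–Meier estimator of Lo et al. (1989), where $\delta_{(i)}$ is the indicator attached to the order statistic $Y_{(i)}$. Given stepsizes $\beta_n,\gamma_n\in(0,1]$, put

$$b_{n,k}=\beta_k\prod_{j=k+1}^n(1-\beta_j),\qquad g_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j).$$

The estimator is $\hat f_n(t|x)=\hat f_n(x,t)/\hat f_n(x)$, set to zero when the denominator vanishes, with

$$\hat f_n(x,t)=\sum_{k=1}^n b_{n,k}\,h_k^{-d-1}\frac{\delta_k}{\bar G_k(Y_k)}K_0\Big(\frac{x-X_k}{h_k}\Big)K_1\Big(\frac{t-Y_k}{h_k}\Big),\tag{2.1}$$

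$$\hat f_n(x)=\sum_{k=1}^n g_{n,k}\,h_k^{-d}K_0\Big(\frac{x-X_k}{h_k}\Big).\tag{2.2}$$

*Remark 2.1.* Formula (2.1) solves recursion (2.3) of Slaoui and Khardani (2020). Their formula (2.5) has $\bar G_n(Y_k)$ in place of $\bar G_k(Y_k)$. Our results hold for both versions.

## 3. Assumptions and main results

**Definition 3.1.** A positive sequence $(v_n)$ belongs to $\mathcal{GS}(\lambda)$ if $n(1-v_{n-1}/v_n)\to\lambda$. A positive function $m$ is *regularly varying* (at $0$) with index $s$ if $m(\lambda r)/m(r)\to\lambda^s$ as $r\to0$, for every $\lambda>0$.

We use the following assumptions. None of them restricts $\mu$.

**A1:** The conditional density $f(t|x)$ is bounded and continuous on $\mathbb R\times\operatorname{spt}\mu$.

**A2:** $C$ is independent of $(X,T)$ and $G$ is continuous. The right endpoint $\tau_F$ of $F$ is finite and $\bar G(\tau_F)>0$.

**A3:** $K_1$ is a bounded probability density. $K_0$ is a continuous probability density with $K_0(-z)=K_0(z)$, $K_0(0)>0$ and $K_0(z)\le c_1e^{-c_2|z|}$, for some $c_1,c_2>0$.

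**A4:** $(h_n)\in\mathcal{GS}(-a)$, $(\beta_n)\in\mathcal{GS}(-\beta)$ and $(\gamma_n)\in\mathcal{GS}(-\alpha)$, where $\alpha,\beta\in(1/2,1]$ and $0<a<\min\{\alpha/d,\beta/(d+1)\}$. The limits $\epsilon_1=\lim(n\gamma_n)^{-1}$ and $\epsilon_2=\lim(n\beta_n)^{-1}$ exist and are finite.

**A5:** $|K_0(z+v)-K_0(z)|\le c_1|v|e^{-c_2|z|}$ for $|v|\le1$, and $K_0$ has a one-sided derivative at every point in every direction.

*Discussion of the assumptions.*

- **A2** and **A4** are essentially the censoring and stepsize conditions of Slaoui and Khardani (2020).
- **A5** holds for the Gaussian kernel, for the radial and product Epanechnikov, biweight and triangular kernels, and for $k(\|z\|)$ with any norm and any compactly supported $C^1$ profile $k$.
- **A3** excludes discontinuous kernels and kernels that change sign.

We use the notation

$$m_x(r)=\int K_0\Big(\frac{y-x}{r}\Big)d\mu(y),\qquad \theta_k=h_k^{-d}m_x(h_k),$$

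$$N_n=\sum_{k=1}^nb_{n,k}\theta_k,\qquad D_n=\sum_{k=1}^ng_{n,k}\theta_k,\qquad \kappa(s)=\frac{1+a(d-s)\epsilon_1}{1+a(d-s)\epsilon_2}.$$

The set $\Omega_\mu=\{x:\liminf_{r\to0}r^{-d}\mu(B(x,r))>0\}$ has full $\mu$-measure (Mattila, 1995, Theorem 2.12). Our first result reduces the problem to a deterministic one.

**Proposition 3.2** (Almost sure equivalent). *Under **A1**–**A4**, for $x\in\Omega_\mu$ and $t\in\mathbb R$, almost surely*

$$\hat f_n(t|x)=\frac{N_n}{D_n}\big(f(t|x)+o(1)\big).$$

Equal stepsizes give $N_n=D_n$, and hence consistency. For unbalanced stepsizes we have the following criterion.

**Theorem 3.3** (Convergence criterion). *Assume **A1**–**A4** and $\epsilon_1\ne\epsilon_2$. Let $x\in\Omega_\mu$ and $f(t|x)>0$.*

1. *If $m_x$ is regularly varying with index $s$, then $s\in[0,d]$ and $\hat f_n(t|x)\to\kappa(s)f(t|x)$ almost surely.*
2. *If $m_x$ is not regularly varying, then almost surely $\hat f_n(t|x)$ has no limit in $[0,\infty]$.*

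It remains to find which indices occur.

**Definition 3.4.** Write $\mu_{x,r}(A)=\mu(x+rA)$. A *tangent measure* of $\mu$ at $x$ is a nonzero Radon measure that is a vague limit of positive multiples of $\mu_{x,r_i}$, with $r_i\to0$. A measure is *$s$-flat* if it is a positive multiple of Lebesgue measure on a linear subspace of dimension $s$. The point $x$ is an *$s$-flat point* if every sequence $r_i\to0$ has a subsequence along which $\mu_{x,r_i}/\mu(B(x,r_i))$ converges vaguely to an $s$-flat measure.

**Theorem 3.5** (The index is an integer). *Let $K_0$ satisfy **A3** and **A5**. For $\mu$-almost every $x$ at which $m_x$ is regularly varying, the index $s$ is an integer and $\mu$ has an $s$-flat tangent measure at $x$.*

We can now state the main result.

**Theorem 3.6** (Possible limits). *Assume **A1**–**A5** and $\epsilon_1\ne\epsilon_2$. For $\mu$-almost every $x$, and every $t$ with $f(t|x)>0$, exactly one of the following holds.*

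1. *For some $s\in\{0,1,\dots,d\}$, $\hat f_n(t|x)\to\kappa(s)f(t|x)$ almost surely. In this case $\mu$ has an $s$-flat tangent measure at $x$.*
2. *Almost surely, $\hat f_n(t|x)$ has no limit in $[0,\infty]$.*

*The first case holds, with the same $s$, at $\mu$-almost every $s$-flat point.*

The function $\kappa$ is injective and $\kappa(d)=1$, so only one of the $d+1$ limits is the correct one. For the Gaussian kernel, a theorem of Preiss turns the last assertion into an equivalence.

**Corollary 3.7.** *In Theorem 3.6, let $K_0$ be Gaussian, and fix $t$ with $f(t|x)>0$ for $\mu$-almost every $x$. Then $\hat f_n(t|x)$ converges almost surely for $\mu$-almost every $x$ if and only if $\mu$-almost every point is $s$-flat for some $s=s(x)$.*

Finally, **A5** cannot be replaced by Hölder continuity of any order below one.

**Theorem 3.8** (Non-integer indices). *Let $d\ge2$, $0<\eta<1$ and $0<s<(1-\eta)\log2/\log36$. There are a design $\mu$, a constant $c>0$ and a compactly supported $\eta$-Hölder kernel $K_0$, satisfying **A3** and even in each coordinate, such that*

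$$m_x(r)=c\,r^s\qquad\text{for all }x\in\operatorname{spt}\mu\text{ and }0<r\le1.$$

*Consequently, under **A1**–**A4** with $\epsilon_1\ne\epsilon_2$, $\hat f_n(t|x)\to\kappa(s)f(t|x)$ almost surely whenever $x\in\operatorname{spt}\mu$ and $f(t|x)>0$, although $s$ is not an integer.*

## 4. Examples

The values in this section follow from Theorem 3.6; no simulation is involved.

*Smooth and mixed designs.* Suppose that $\mu$ is a finite mixture of laws having densities on $C^1$ submanifolds. By differentiation of measures, almost every point of a component of dimension $s$ is $s$-flat. For $d=2$, one continuous and one binary covariate give $s=1$, and two discrete covariates give $s=0$. Table 4.1 uses $d=2$ and $a=1/7$. Its first two rows are the estimators called Recursive 2 and Recursive 3 by Slaoui and Khardani (2020), whose theorems concern designs with a density.

| $\beta_n$ | $\gamma_n$ | $\kappa(2)$ | $\kappa(1)$ | $\kappa(0)$ |
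|---|---|---|---|---|
| $n^{-1}$ | $(1-a)n^{-1}$ | 1 | 49/48 | 28/27 |
| $(1-a)n^{-1}$ | $n^{-1}$ | 1 | 48/49 | 27/28 |
| $n^{-3/4}$ | $n^{-1}$ | 1 | 8/7 | 9/7 |

TABLE 4.1. All limits of $\hat f_n(t|x)/f(t|x)$ that can occur on a set of positive $\mu$-measure, under **A1**–**A5**.

*Cantor designs.* For the middle-thirds Cantor law, $\mu(B(x,r))\asymp r^{\log2/\log3}$ on the support. No tangent measure is flat, so the estimator diverges at almost every $x$ with $f(t|x)>0$.

An integer dimension does not suffice for convergence. Let $X$ have two independent coordinates whose base-4 digits are independent and uniform on $\{0,3\}$. Then $\mu(B(x,r))\asymp r$ on the support, so a flat tangent measure would live on a line. But each cylinder set is separated from the rest of the support by a distance comparable to its diameter, and these gaps survive in every blow-up. The estimator again diverges at almost every $x$ with $f(t|x)>0$.

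## 5. Proof

The letters $c$ and $C$ now denote positive constants that may change from line to line. Fix $c_0>0$ with $K_0\ge c_0$ on $B(0,c_0)$. For every measure $\nu$,

$$c_0\,\nu(B(z,c_0r))\le\int K_0\Big(\frac{y-z}{r}\Big)d\nu(y).\tag{5.1}$$

We begin with two lemmas.

**Lemma 5.1.** *Assume **A3**. Let $M$ be regularly varying with index in $[0,d]$, and suppose that $\mu(B(x,r))\le CM(r)$ for small $r$. Then every sequence $r_i\to0$ has a subsequence along which $\mu_{x,r_i}/M(r_i)$ converges vaguely to a Radon measure $\nu$. Along it, whenever $z_i\to z$ and $\lambda_i\to\lambda>0$,*

$$\frac{m_{x+r_iz_i}(\lambda_ir_i)}{M(r_i)}\to\int K_0\Big(\frac{y-z}{\lambda}\Big)d\nu(y).$$

*Proof.* Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $r_0>0$ such that $M(Rr)\le2R^{d+1}M(r)$ for $r\le Rr\le r_0$. Hence

$$\mu(B(x,Rr))\le CR^{d+1}M(r)\qquad(R\ge1,\ r\le r_0).$$

For $Rr>r_0$, this follows from $\mu(\mathbb R^d)=1$ and Potter's bound at $R=r_0/r$. The inequality gives vague compactness. With the exponential bound on $K_0$, it also makes the tails of the integrals uniformly small. ∎

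Call a nonzero Radon measure $\nu$ *$s$-uniform* if

$$\int K_0\Big(\frac{y-z}{r}\Big)d\nu(y)=r^s\qquad\text{for all }z\in\operatorname{spt}\nu,\ r>0.$$

For such a measure,

$$cr^s\le\nu(B(z,r))\le Cr^s\qquad(z\in\operatorname{spt}\nu,\ r>0).\tag{5.2}$$

The upper bound comes from (5.1). It implies that the region $|y-z|>Rr$ contributes at most $r^s/2$ to the integral when $R$ is large, and this gives the lower bound.

A *blow-up* of $\nu$ at $z\in\operatorname{spt}\nu$ is a vague limit of $r_i^{-s}\nu_{z,r_i}$ with $r_i\to0$. By (5.2), blow-ups exist and have $0$ in their support. Each point of that support is a limit of points $(y_i-z)/r_i$ with $y_i\in\operatorname{spt}\nu$, so blow-ups are again $s$-uniform. If $z$ is a $\nu$-density point of a set $S$, the $y_i$ can be taken in $S$.

**Lemma 5.2.** *Assume **A3** and **A5**, and let $\nu_0$ be $s$-uniform with $s\ge0$. Then $s$ is an integer, and finitely many successive blow-ups of $\nu_0$ lead to an $s$-flat measure.*

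Lemma 5.2 is proved in Section 5.3.

### 5.1. Proof of Proposition 3.2

Since $x\in\Omega_\mu$, (5.1) gives $c\le\theta_k\le Ch_k^{-d}$. The sums $\sum_kb_{n,k}$ and $\sum_kg_{n,k}$ tend to one. Thus $N_n\ge c$ and $D_n\ge c$ for large $n$.

By **A4**, $\beta_j\ge c/j$, so $\prod_{j=k+1}^n(1-\beta_j)\le C(k/n)^c$, and likewise for $\gamma_j$. As $a(d+1)<\beta$ and $ad<\alpha$, there is $\omega>0$ such that

$$\max_{k\le n}b_{n,k}h_k^{-d-1}+\max_{k\le n}g_{n,k}h_k^{-d}\le Cn^{-\omega}.\tag{5.3}$$

Let $\tilde f_n(x,t)$ be (2.1) with the true $\bar G$. By **A2**, $\mathbb E[\delta/\bar G(Y)\mid X,T]=1$. The $k$-th summand therefore has expectation $b_{n,k}$ times

$$h_k^{-d}\int K_0\Big(\frac{x-y}{h_k}\Big)\int K_1(v)f(t-h_kv|y)\,dv\,d\mu(y)=\theta_k\big(f(t|x)+o(1)\big).$$

Here we used **A1**, and the fact that the region $|y-x|>\varepsilon$ contributes $O(h_k^{-d}e^{-c\varepsilon/h_k})=o(\theta_k)$. Since $b_{n,k}\to0$ for fixed $k$, we obtain $\mathbb E\tilde f_n(x,t)=N_n(f(t|x)+o(1))$.

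The summands are independent, nonnegative and at most $Cn^{-\omega}$, so their total variance is at most $Cn^{-\omega}N_n$. Bernstein's inequality gives

$$\mathbb P\big(|\tilde f_n(x,t)-\mathbb E\tilde f_n(x,t)|>\varepsilon N_n\big)\le2\exp(-c_\varepsilon n^\omega).$$

Hence $\tilde f_n(x,t)/N_n\to f(t|x)$ almost surely. In the same way, $\hat f_n(x)/D_n\to1$ almost surely.

It remains to estimate $\bar G$. Since $F$ and $G$ are continuous, the ordinary Kaplan–Meier estimator $\bar G^*_n$ converges almost surely to $\bar G$, uniformly on $(-\infty,\tau_F]$ (Stute and Wang, 1993). We have $\bar G_n^*\le\bar G_n$. For $y\le\tau<\tau_F$ and $R_n=\#\{i\le n:Y_i\ge\tau\}\to\infty$,

$$\bar G^*_n(y)/\bar G_n(y)\ge\prod_{j\ge R_n}(1-j^{-2})=1-1/R_n.$$

By monotonicity of $\bar G_n$ and continuity of $G$, it follows that $\bar G_n/\bar G\to1$ uniformly on $(-\infty,\tau_F]$, almost surely. All summands are nonnegative, and any fixed number of them is $o(N_n)$. Therefore $\hat f_n(x,t)-\tilde f_n(x,t)=o(N_n)$ for both versions in Remark 2.1. ∎

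### 5.2. Proof of Theorem 3.3

We use the identities

$$N_n-N_{n-1}=\beta_n(\theta_n-N_{n-1}),\qquad D_n-D_{n-1}=\gamma_n(\theta_n-D_{n-1}).\tag{5.4}$$

We also use the fact that a sequence is regularly varying with index $\lambda$ exactly when it is equivalent to a member of $\mathcal{GS}(\lambda)$ (Bojanic and Seneta, 1973).

*Part 1.* The bounds $cr^d\le m_x(r)\le C$ give $s\in[0,d]$. Then $\theta_n\sim v_n$ for some $(v_n)\in\mathcal{GS}(\lambda)$, where $\lambda=a(d-s)\ge0$. By (5.4), $L_n=N_n/v_n$ satisfies

$$L_n=\big(1-\beta_n(1+\lambda\epsilon_2+o(1))\big)L_{n-1}+\beta_n(1+o(1)).$$

As $\sum\beta_n=\infty$, we get $L_n\to(1+\lambda\epsilon_2)^{-1}$. Similarly $D_n/v_n\to(1+\lambda\epsilon_1)^{-1}$. Proposition 3.2 gives the claim.

*Part 2.* By Proposition 3.2, it suffices to assume $N_n/D_n\to\rho\in[0,\infty]$ and to prove that $m_x$ is regularly varying. The two sequences play symmetric roles here, so we may suppose $\epsilon_1>\epsilon_2$.

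*Step 1: $(D_n)$ is regularly varying.* Put $\pi_n=\gamma_n/\beta_n$, which tends to $p=\epsilon_2/\epsilon_1<1$. We have

$$n(\pi_n-\pi_{n-1})=\pi_n(\beta-\alpha+o(1))\to0,$$

because either $p=0$ or $\alpha=\beta=1$. In $Z_n=D_n-\pi_nN_n$ the new term $\theta_n$ cancels, and (5.4) gives

$$\epsilon_1n(Z_n-Z_{n-1})=(1+o(1))N_{n-1}-(1+o(1))D_{n-1}.\tag{5.5}$$

Suppose that $\rho=\infty$ or $p\rho=1$. Then $\rho>1$, so the right side of (5.5) is eventually at least $cN_{n-1}$, and $Z_n\to+\infty$. In both cases $Z_n=o(N_n)$. Hence $n(Z_n/Z_{n-1}-1)\to\infty$, and $Z_n$ grows faster than every power of $n$. This contradicts $Z_n\le D_n\le n^{ad+o(1)}$.

Thus $\rho<\infty$ and $Z_n\sim(1-p\rho)D_n$ with $1-p\rho\neq0$. By (5.5),

$$n(Z_n/Z_{n-1}-1)\to\lambda:=\frac{\rho-1}{\epsilon_1-\epsilon_2\rho}.$$

So $(D_n)$ is regularly varying with index $\lambda$. Since $c\le D_n\le n^{ad+o(1)}$, we have $0\le\lambda\le ad$.

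*Step 2: removing the average.* Summing the second identity in (5.4) and using $\gamma_k\sim(\epsilon_1k)^{-1}$, we find for $0<u<v$ that

$$\frac1{D_n}\sum_{un<k\le vn}\frac{\theta_k}{k}\to(1+\epsilon_1\lambda)\int_u^vw^{\lambda-1}dw.\tag{5.6}$$

Let $n(r)=\min\{n:h_n\le r\}$, so that $h_{n(r)}\sim r$. The function $M(r)=r^dD_{n(r)}$ is regularly varying with index $d-\lambda/a\in[0,d]$.

Choose $u<v$ with $c_0v^{-a}>2$. For small $r$ and $un(r)<k\le vn(r)$, (5.1) gives $\theta_k\ge cr^{-d}\mu(B(x,r))$. Then (5.6) yields $\mu(B(x,r))\le CM(r)$, and Lemma 5.1 applies.

Along a subsequence of any $r_i\to0$, the ratio $m_x(\ell r_i)/M(r_i)$ therefore converges to a continuous function $U(\ell)$, locally uniformly in $\ell>0$. If $k/n(r_i)\to w$, then $\theta_k/D_{n(r_i)}\to w^{ad}U(w^{-a})$. So (5.6) becomes

$$\int_u^vw^{ad-1}U(w^{-a})\,dw=(1+\epsilon_1\lambda)\int_u^vw^{\lambda-1}dw\qquad\text{for all }0<u<v.$$

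Hence $U(1)=1+\epsilon_1\lambda$, whatever the subsequence. Thus $m_x(r)\sim(1+\epsilon_1\lambda)M(r)$, which is regularly varying. ∎

### 5.3. Proof of Lemma 5.2

We shall exhibit $s$ as the trace of a projection.

For a measure $\nu$ obtained from $\nu_0$ by one or more successive blow-ups, let $V(\nu)$ be the linear span of its support. Let $W(\nu)\subset V(\nu)$ be the largest linear subspace whose translations leave $\nu$ invariant. A further blow-up can only shrink $V$ and enlarge $W$. Choose $\nu$ minimizing $\dim V(\nu)-\dim W(\nu)$, and write $V$, $W$ and $E=\operatorname{spt}\nu$. Then

$$V(\nu')=V\ \text{ and }\ W(\nu')=W\qquad\text{for every blow-up }\nu'\text{ of }\nu.\tag{5.7}$$

From now on we work inside $V$. Let $K$ be the restriction of $K_0$ to $V$. Let $\nabla K$ be its gradient where it is differentiable, and zero elsewhere. The function $\nabla K$ is odd, and $|\nabla K(z)|\le Ce^{-c|z|}$.

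*Step 1: for $x\in E$ and $r>0$, the function $\varphi(y)=K((y-x)/r)$ is differentiable at $\nu$-almost every $y$.*

By **A5**, the quotients $(\varphi(y+\varepsilon v)-\varphi(y))/\varepsilon$ converge to a limit $\varphi'(y;v)$ as $\varepsilon\downarrow0$. Since $\varphi$ is Lipschitz, the convergence is uniform in $|v|\le1$. By Egorov's theorem, $\nu$-almost all of $E$ is covered by countably many compact sets $S$ on which the convergence is also uniform in $y$. On such a set, $\varphi'(\cdot\,;v)$ is continuous.

Let $y_0\in S$ be a density point of $S$, put $P=\varphi'(y_0;\cdot)$, and take a blow-up $\nu'$ at $y_0$ along radii $r_i$. Any $e\in\operatorname{spt}\nu'$ is a limit of $(y_i-y_0)/r_i$ with $y_i\in S$. For $v\in V$,

$$P(e+v)-P(e)=\lim_i\frac{\varphi(y_i+r_iv)-\varphi(y_i)}{r_i}=P(v).$$

The first equality is the expansion at $y_0$, and the second uses the uniformity on $S$.

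The vectors $e$ that satisfy this identity for all $v$ form an additive group. The group is stable under positive dilations, because $P$ is positively homogeneous. It is therefore a linear subspace, and it equals $V$ by (5.7). So $P$ is linear, and $\varphi$ is differentiable at $y_0$.

*Step 2: three identities.* Fix $x\in E$ and $r>0$, and write $z=(y-x)/r$. By Step 1, **A5** and (5.2), we may differentiate under the integrals below.

The function $x'\mapsto\int K((y-x')/r)\,d\nu(y)$ is differentiable at $x$ and constant on $E$. Its gradient at $x$ is thus orthogonal to the support of any blow-up at $x$. By (5.7),

$$\int\nabla K(z)\,d\nu(y)=0.\tag{5.8}$$

Define a linear map of $V$ by

$$A_r(x)=-r^{-s}\int z\,\nabla K(z)^{\top}d\nu(y).$$

It is bounded uniformly in $x$ and $r$, by (5.2). Differentiating $\int K(z)\,d\nu(y)=r^s$ in $r$ gives

$$\operatorname{tr}A_r(x)=s.\tag{5.9}$$

For $w\in W$, the integral $\int(z+\varepsilon w)K(z+\varepsilon w)\,d\nu(y)$ does not depend on $\varepsilon$. Its derivative at $\varepsilon=0$ gives

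$$A_r(x)w=w\qquad(w\in W).\tag{5.10}$$

*Step 3: a divergence-free field.* Let $\phi\in C_c^2(V)$, with support $S_\phi$. Multiply (5.8) by $\phi(x)$ and integrate with respect to $\nu$. Exchanging $x$ and $y$, and using that $\nabla K$ is odd, we obtain

$$\iint(\phi(y)-\phi(x))\,\nabla K(z)^\top d\nu(y)\,d\nu(x)=0.$$

By Taylor's formula,

$$|\phi(y)-\phi(x)-r\nabla\phi(x)\cdot z|\le Cr^2|z|^2\big(\mathbb 1_{S_\phi}(x)+\mathbb 1_{S_\phi}(y)\big).$$

Dividing by $r^{s+1}$ and using (5.2), we get $\int\nabla\phi^\top A_r\,d\nu=O(r)$.

Let $A$ be a weak-$*$ limit of $A_r$ in $L^\infty(\nu)$ along a sequence $r\to0$. It satisfies (5.9) and (5.10) almost everywhere, and

$$\int\nabla\phi\cdot Av\,d\nu=0\qquad(\phi\in C_c^2(V),\ v\in V).\tag{5.11}$$

*Step 4: conclusion.* Let $x_0\in E$ be a Lebesgue point of $A$ at which (5.9) and (5.10) hold. Let $\nu'$ be a blow-up at $x_0$ along radii $r_i$. Apply (5.11) to $\phi((\cdot-x_0)/r_i)$, multiply by $r_i^{1-s}$ and pass to the limit. This gives

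$$\int\nabla\phi\cdot A(x_0)v\,d\nu'=0\qquad\text{for all }\phi\text{ and }v.$$

So $\nu'$ is invariant under translations along $A(x_0)v$. By (5.7), $A(x_0)$ maps $V$ into $W$. By (5.10) it is a projection onto $W$, and (5.9) gives $s=\dim W$.

Finally, $\nu$ is the product of Lebesgue measure on $W$ and a Radon measure $\nu^\perp$ on $W^\perp$. The lower bound in (5.2) shows that every point of $\operatorname{spt}\nu^\perp$ is an atom of mass at least $c$. This support is therefore discrete, and the blow-up of $\nu$ at $0$ is $s$-flat. ∎

### 5.4. Proof of Theorem 3.5

The function $m_y(r)$ is continuous in $(y,r)$. By the uniform convergence theorem for regular variation, the set of $y\in\Omega_\mu$ at which $m_y$ is regularly varying is Borel, and so is the index $s(y)\in[0,d]$.

By the theorems of Egorov and Lusin, this set is covered, up to a null set, by countably many compact subsets $S$ with two properties. The index is continuous on $S$. For each rational $\lambda>0$, $m_y(\lambda r)/m_y(r)\to\lambda^{s(y)}$ uniformly in $y\in S$.

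Let $x\in S$ be a $\mu$-density point of $S$, and put $s=s(x)$. By (5.1), Lemma 5.1 applies with $M=m_x$. Let $\nu$ be a resulting limit along $r_i\to0$, and put

$$U(z,\lambda)=\int K_0\Big(\frac{y-z}{\lambda}\Big)d\nu(y).$$

Then $U(0,\lambda)=\lambda^s$. In particular $\nu$ is a tangent measure, and $\nu(B(0,\lambda))\le C\lambda^s$ for all $\lambda>0$.

Since $x$ is a density point, each $z\in\operatorname{spt}\nu$ is a limit of $(y_i-x)/r_i$ with $y_i\in S$. For rational $\lambda$, Lemma 5.1 gives

$$U(z,\lambda)=\lim_i\frac{m_{y_i}(\lambda r_i)}{m_{y_i}(r_i)}\cdot\frac{m_{y_i}(r_i)}{m_x(r_i)}=\lambda^sU(z,1).$$

This extends to all $\lambda>0$ by continuity. By **A5**, $|U(z,\lambda)-U(0,\lambda)|=O(\lambda^{s-1})$ as $\lambda\to\infty$. Hence $U(z,1)=1$, and $\nu$ is $s$-uniform.

By Lemma 5.2, $s$ is an integer and successive blow-ups of $\nu$ lead to an $s$-flat measure. We now use a theorem of Preiss (see Mattila, 1995, Theorem 14.16): for $\mu$-almost every $x$, if $\nu$ is tangent to $\mu$ at $x$, then every tangent measure of $\nu$ at a point of its support is tangent to $\mu$ at $x$. Applying it finitely many times completes the proof. ∎

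### 5.5. Proof of Theorem 3.6 and Corollary 3.7

The alternative follows from Theorems 3.3 and 3.5.

Let $x\in\Omega_\mu$ be an $s$-flat point. Flat measures give no mass to spheres centred at $0$, so $M(r)=\mu(B(x,r))$ is regularly varying with index $s$. Apply Lemma 5.1 along a subsequence with an $s$-flat limit. Then $m_x(\lambda r_i)/M(r_i)\to c\lambda^s$, where $c>0$ may depend on the subsequence but not on $\lambda$. Thus $m_x$ is regularly varying with index $s$, and Theorem 3.3 applies. This proves Theorem 3.6 and the "if" part of the corollary.

For the converse, Theorem 3.3 shows that $m_x$ is regularly varying for almost every $x$. With the Gaussian kernel, $m_x(r)$ is a constant times the Laplace transform, at $1/(2r^2)$, of the law of $|X-x|^2$. By Karamata's Tauberian theorem (Bingham et al., 1987, Section 1.7), $\mu(B(x,r))$ is regularly varying with the same index $s$.

Preiss (1987, Theorem 4.11) proved that if $\mu(B(x,2r))/\mu(B(x,r))$ has a finite limit almost everywhere, then all tangent measures are flat at almost every point. The limits given by Lemma 5.1 with $M(r)=\mu(B(x,r))$ assign mass $\lambda^s$ to $B(0,\lambda)$, so they are $s$-flat. ∎

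### 5.6. Proof of Theorem 3.8

It suffices to treat $d=2$. In higher dimension, multiply the kernel by a smooth compactly supported density in the other coordinates, even in each of them and positive at $0$, and set those covariates equal to zero.

We construct a Cantor set on which the direction of a chord determines its normalized length. Put $q=2^{-1/s}$, so that $36q^{1-\eta}<1$. Let $U_i(b)$, for $i\ge2$ and $b\in\mathbb Z/2^i\mathbb Z$, be independent and uniform on $[0,1]$. Define

$$w_k=\frac12+\sum_{i\ge2}2^{-i^2}U_i(k\bmod2^i),\qquad k\ge0.$$

For a sequence $e=(e_l)_{l\ge0}$ with $e_0=1$ and $e_l\in\{-1,0,1\}$, put

$$\ell(e)=\sum_{l\ge0}e_lq^l,\qquad \sigma(k,e)=\frac1{\ell(e)}\sum_{l\ge0}e_lq^lw_{k+l}.$$

Since $q<1/36$, we have $|\ell(e)-1|\le1/35$ and $\sigma(k,e)\in[1/4,3/4]$.

*Step 1: almost surely there is $C<\infty$ such that, for all $k,k',e,e'$,*

$$|\ell(e)-\ell(e')|\le C\,|\sigma(k,e)-\sigma(k',e')|^\eta.\tag{5.12}$$

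Write $\Delta=\sigma(k,e)-\sigma(k',e')$. For an integer $L\ge2$, let $B_L$ be the event that $|\Delta|\le q^L$ for some $k,k'$ and some $e,e'$ that first differ at an index $j\le\eta L$.

Set the entries of $e$ and $e'$ beyond index $L$ to zero, and reduce $k$ and $k'$ modulo $2^L$. This changes $\Delta$ by $O(q^L)$, because $\sum_{i>L}2^{-i^2}=O(q^L)$. So on $B_L$ one of at most $36^L$ reduced quadruples satisfies $|\Delta|\le Cq^L$.

Fix such a quadruple, and let $i$ be the least integer with $2^i>L$. Define $p$ on $\mathbb Z/2^i\mathbb Z$ by $p(k+l)=e_lq^l/\ell(e)$ for $0\le l\le L$, and by zero elsewhere. Define $p'$ in the same way from $k'$ and $e'$. Then

$$\Delta=2^{-i^2}\sum_b(p(b)-p'(b))\,U_i(b)+\Delta_0,$$

where $\Delta_0$ is independent of the variables $U_i(b)$.

If $k\not\equiv k'\pmod{2^i}$, then $|p(k)-p'(k)|\ge1/2$. If $k\equiv k'$, then

$$\Big|\frac{p(k+j)}{p(k)}-\frac{p'(k+j)}{p'(k)}\Big|=|e_j-e_j'|\,q^j\ge q^j,$$

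with both denominators close to one. In either case, $\max_b|p(b)-p'(b)|\ge cq^j\ge cq^{\eta L}$. Conditioning on all the variables except the one with the largest coefficient, we find

$$\mathbb P(|\Delta|\le Cq^L)\le C2^{i^2}q^{(1-\eta)L}.$$

Therefore $B_L$ is contained in an event of probability at most

$$C\,2^{(1+\log_2L)^2}\big(36q^{1-\eta}\big)^L,$$

which is summable. Almost surely, there is $L_0$ such that no $B_L$ with $L\ge L_0$ occurs.

If $e$ and $e'$ first differ at $j$, take $L=\max\{L_0,\lceil j/\eta\rceil\}$. This gives $|\Delta|\ge cq^{j/\eta}$, while $|\ell(e)-\ell(e')|\le3q^j$. So (5.12) holds. We fix such a realization of $(w_k)$.

*Step 2: the design and the kernel.* By (5.12), the rule $\Phi(\sigma(k,e))=\ell(e)$ defines an $\eta$-Hölder function on a subset of $[1/4,3/4]$. Extend it to an $\eta$-Hölder function $\Phi:[0,\infty)\to[1/2,2]$ equal to one on $[1,\infty)$, and put $\Phi(\infty)=1$. Define

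$$\Gamma(z)=\frac{\max\{|z_1|,|z_2|\}}{\Phi(|z_2/z_1|)},\qquad\Gamma(0)=0.$$

The function $\Gamma$ is homogeneous of degree one, comparable to $|z|$, even in each coordinate, and $\eta$-Hölder on bounded sets.

Let $\mu$ be the law of $\sum_{k\ge0}\xi_kq^k(1,w_k)$, where the $\xi_k$ are independent and uniform on $\{0,1\}$. If the digits of $x,y\in\operatorname{spt}\mu$ first differ at index $k$, then

$$y-x=\pm q^k\ell(e)\,(1,\sigma(k,e))$$

for some $e$, and so $\Gamma(y-x)=q^k$. Hence, for every $x\in\operatorname{spt}\mu$ and $0<v\le1$,

$$\mu\{y:\Gamma(y-x)\le v\}=2^{-\lceil\log v/\log q\rceil}=v^s\psi(\log v),$$

where $\psi$ is periodic with period $\log(1/q)$, bounded away from $0$ and $\infty$, and independent of $x$. In particular, $\operatorname{spt}\mu\subset\Omega_\mu$.

Now put

$$K_0(z)=c\int_q^1\mathbb 1\{\Gamma(z)\le u\}\,u^{-s-1}du,$$

with $c$ chosen so that $\int K_0=1$. This is a Lipschitz function of $\Gamma$, and it has all the properties required in the theorem. For $x\in\operatorname{spt}\mu$ and $r\le1$,

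$$m_x(r)=c\,r^s\int_q^1\psi(\log r+\log u)\,\frac{du}{u}.$$

The integral covers exactly one period of $\psi$, so it does not depend on $r$. The last assertion follows from Theorem 3.3. ∎

## 6. Conclusion

With unbalanced stepsizes, the convergence of the recursive conditional density estimator is a geometric property of the design. Under **A1**–**A5**, at almost every point where $f(t|x)>0$, the estimator either oscillates forever or converges to one of $d+1$ multiples of the target. Hölder kernels can produce other limits. In practice, if the covariates may be discrete or functionally dependent, using the same stepsize in both recursions ensures consistency.

Two questions remain open. We do not know whether Theorem 3.6 holds for Lipschitz kernels without directional derivatives. For kernels other than the Gaussian, we have shown that convergence requires one flat tangent measure and holds at flat points, but we have no geometric condition that is both necessary and sufficient.
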